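\documentclass[11pt, leqno]{article}
\usepackage{times, amsmath, amssymb}

\def\Ex{{\rm I\!E}}
\def\Pr{{\rm I\!P}}
\def\WW{{\cal W}}
\def\AA{{\cal A}}
\def\Pb{\bar{\Phi}}
\def\ra{\rightarrow}
\def\alp{\alpha}
\def\del{\delta}
\def\eps{\epsilon}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Optimal detection with the scan for arbitrary classes of signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scan (the maximum likelihood ratio statistic) is suboptimal in a number of detection problems, and so far it has been repaired case by case. We show that it can always be repaired. Take an arbitrary class of signals in Gaussian noise and any detection boundary that some test attains. A greedy rule selects a subset of the class on which the scan, with the boundary itself as its critical value, attains that boundary up to an additive term that may diverge arbitrarily slowly. The Bonferroni sum of this subset decides whether a boundary is attainable at all. Averaging over the same subset gives a condensed average likelihood ratio with the optimal leading constant. In a general model with a simple null hypothesis, we show that every test is matched by a scan with at most twice its level and at most twice its type II error at each alternative, and that this tradeoff is sharp. An ordered version of the scan also localizes the signal within a factor two of the risk of any procedure.
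\end{abstract}

\noindent\textbf{Keywords and phrases.} Scan statistic, average likelihood ratio, approximating set, detection boundary, minimax testing, localization.

\noindent\textbf{AMS 2000 subject classification.} 62G10, 62C20

\section{Introduction and overview of results} \label{intro}

The scan statistic tests for a signal of unknown position and shape by maximizing a local likelihood ratio over a class of windows. For intervals in Gaussian noise, Chan and Walther~(2013) proved that the scan reaches the optimal detection boundary only at the shortest intervals. They also proved that a condensed average likelihood ratio (ALR), formed over a thinned set of intervals, reaches it at every length. They observed that a scale-dependent penalty repairs the scan, but that the penalty must be worked out anew for each model and each class of windows. They left open how to condense a multivariate class, and how well a detected signal can be localized.

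Optimal calibrations of the scan are known for intervals, rectangles and other parametric shapes, see e.g.\ D\"{u}mbgen and Spokoiny~(2001), Walther~(2010), Rivera and Walther~(2013), Sharpnack and Arias-Castro~(2016), Datta and Sen~(2018) and Walther and Perry~(2022). Arias-Castro, Cand\`{e}s and Durand~(2011) give entropy conditions under which a scan over a net is optimal. For richer classes the scan has a poor reputation. Arias-Castro et al.~(2008) give evidence that it is far from optimal for paths in a lattice, and Addario-Berry et al.~(2010) treat it as a simple but suboptimal test. An ALR with a least favorable prior, on the other hand, is always minimax. For an arbitrary class, Abdalla, Paouris and Vershynin~(2026) bound the detection threshold from below, and Zheng and Wang~(2027) determine it up to a constant factor, using a mixture likelihood ratio. At the scale of error exponents, maximum likelihood ratio tests were studied by Zeitouni, Ziv and Merhav~(1992) and Feder and Merhav~(2002). This leaves the basic question in the comparison of the two statistics unanswered: are there detection problems that need an average, because no scan will do?

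In the first part of this paper we show that in Gaussian noise there are none. Go through the windows in any order, and keep a window only if its false alarms are not yet mostly false alarms of the windows already kept. The scan over the kept windows attains every boundary that any test attains, in the additive sense that Chan and Walther~(2013) use for intervals. No entropy condition, symmetry or regularity of the design is assumed. The rule also yields a matching lower bound for all tests, and an optimal condensed ALR for every class of windows.

In the second part we drop the Gaussian assumption. A one-pass calibration, which needs no prior and no penalty, makes the scan optimal in any model with a simple null hypothesis, up to a sharp factor in the error probabilities. A related argument treats localization.

The proofs are short. The selection rule is that of the covering lemma of C\'{o}rdoba and Fefferman~(1975), and it is related to the maximal codes of Feinstein~(1954). The random critical values in the second part play the role of the random choices in the vertex cover algorithm of Pitt~(1985). Approximation of convex sets by few half-spaces in Gaussian space appears in Nazarov~(2003) and De et al.~(2024). Those results concern closeness in the null measure, whereas we need power at every alternative. What is new here is the comparison of the selected windows with an arbitrary unknown test.

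Sections~\ref{scan} and~\ref{alr} treat the scan and the ALR in Gaussian noise, and Section~\ref{general} treats general models and localization. Section~\ref{example} gives an example in which discarding most windows at random improves the scan by a power of $n$. Section~\ref{conclusion} concludes, and the proofs are in Section~\ref{proofs}. We write $\varphi$ for the standard normal density and $\Pb$ for its upper tail.

\section{The condensed scan} \label{scan}

We observe
$$
Y\ =\ f+Z,\qquad Z\sim N(0,I_n),
$$
and write $\Pr_f$ for the law of $Y$. A {\sl class of windows} is any nonempty set $\WW$ of unit vectors, and $Y(w):=\langle w,Y\rangle$. The task is to test $f=0$ against $f=\theta w$ with unknown $\theta>0$ and $w\in\WW$. A set $I$ of design points, in any dimension, corresponds to $w={\bf 1}_I/\sqrt{\# I}$. For a two-sided problem one includes $-w$ as well.

A {\sl boundary} is a bounded function $c:\WW\ra[1,\infty)$. It prescribes the strength $c(w)$ at which the signal $w$ is to be detected. For an interval that contains a fraction $|I|$ of the design points, the optimal boundary of Chan and Walther~(2013) is $\sqrt{2\log(1/|I|)}+a_n$ with $a_n\ra\infty$.

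Let
$$
Q_w\ :=\ \Pr_0\bigl(\ \cdot\ \big|\ Y(w)>c(w)\bigr)
$$
be the null distribution given a false alarm at $w$. For a finite sequence $\AA=(w_1,\ldots,w_N)$ in $\WW$, let
$$
K_j\ :=\ \{y:\ \langle w_i,y\rangle\leq c(w_i)\ \mbox{ for all } i\leq j\},\qquad K_0:=\mathbb{R}^n.
$$
Fix $\del\in(0,1/2)$. We call $\AA$ an {\sl approximating set} for $(c,\del)$ if
\begin{align}
Q_{w_j}(K_{j-1})\ &\geq\ \del &&\mbox{for } j=1,\ldots,N, \label{sep}\\
Q_w(K_N)\ &\leq\ 2\del &&\mbox{for all } w\in\WW. \label{cov}
\end{align}
Such a set always exists: as long as some window violates (\ref{cov}), append it. Each step lowers the null probability of $K_j$ by at least $\del\,\Pb(\sup c)$, so the process stops. If $\WW$ is finite, one pass in any order suffices, because the sets $K_j$ decrease.

The gap between $\del$ and $2\del$ leaves room for simulation, and $Q_w$ can be sampled directly. Draw $16\del^{-1}\log(\#\WW/\eta)$ samples from $Q_w$, and keep $w$ if more than a fraction $3\del/2$ of them lie in the current $K_j$. By Chernoff's bound the result is an approximating set with probability at least $1-\eta$.

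The {\sl condensed scan} declares a signal if
$$
M_{cond}\ :=\ \max_{w\in\AA}\bigl(Y(w)-c(w)\bigr)\ >\ 0 .
$$
We denote its level and its Bonferroni sum by
$$
\alp_{\AA}\ :=\ \Pr_0(M_{cond}>0),\qquad S\ :=\ \sum_{w\in\AA}\Pb\bigl(c(w)\bigr).
$$

\begin{Theorem} \label{main}
Let $\WW$ and $c$ be arbitrary, and let $\AA$ be any approximating set for $(c,\del)$.
\begin{enumerate}
\item $\del S\leq\alp_{\AA}\leq S$.
\item If some test has level $\alp\leq 1/4$ and type II error at most $\beta<\del/6$ at every signal $c(w)w$, $w\in\WW$, then
$$
\alp_{\AA}\ \leq\ \frac{\alp}{1-6\beta/\del}.
$$
\item If $\alp_{\AA}\leq 1/4$, then for every $w\in\WW$ and every $\theta>0$,
$$
\Pr_{\theta w}(M_{cond}\leq 0)\ \leq\ 6\del+\Pb\bigl(\theta-c(w)-1\bigr).
$$
\end{enumerate}
\end{Theorem}

The test in part~2 plays no role in the construction of $\AA$. None of the constants depends on $n$ or on $\WW$, so the theorem applies to any sequence of problems:

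\begin{Corollary} \label{asymp}
Let $\WW_n$ and $c_n$ be arbitrary, and let $a_n\ra\infty$.
\begin{enumerate}
\item Suppose that tests of level $\alp_n$, where $\limsup_n\alp_n<1/4$, have type II error at most $\beta_n\ra0$ at the signals $c_n(w)w$. If $\del_n\ra0$ and $\beta_n/\del_n\ra0$, then the condensed scan has level at most $(1+o(1))\alp_n$, and its power tends to $1$ uniformly over the signals $\theta w$ with $\theta\geq c_n(w)+a_n$.
\item If in addition $\alp_n\ra0$, then $S_n\ra0$ for every fixed $\del$. Conversely, if $S_n\ra0$ for every fixed $\del$, then there are condensed scans whose level and whose type II errors at $\theta\geq c_n(w)+a_n$ tend to $0$.
\end{enumerate}
\end{Corollary}

So the right penalty for the scan is the detection boundary itself, provided that the class is condensed. Part~2 characterizes the attainable boundaries of every class, up to the term $a_n$. For a constant boundary the criterion reads $N\Pb(c)\ra0$. Thus the familiar rule that the threshold is about $\sqrt{2\log N}$, with $N$ the effective number of windows, is always valid if windows are counted by (\ref{sep}) and (\ref{cov}). Part~1 of Theorem~\ref{main} also gives
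$$
N\ \leq\ \frac{1}{\del\,\Pb(\sup c)} .
$$
Hence about $\exp(\sup c^2/2)$ windows suffice, however large $\WW$ is. For intervals, with $a_n$ and $1/\del_n$ growing slowly, this is $n^{1+o(1)}$.

Here is a heuristic for why a maximum can do the work of an average. Fix the data and draw windows at random from a prior. The number of drawn windows with $Y(w)>c(w)$ is roughly Poisson. Its mean is proportional to the prior mass of $\{w:Y(w)>c(w)\}$, and this mass behaves like an ALR. If we draw so few windows that the mean is small under the null hypothesis, then the event that one of them is significant responds to this average. The same mechanism underlies the Gumbel-max trick and the Poisson representation of Li and El Gamal~(2018). The significant window need not be close to the true one, and the proof never asks that it be.

\section{The condensed average likelihood ratio for an arbitrary class} \label{alr}

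The approximating set also answers the question of how to condense the ALR beyond intervals. Define
$$
A_{cond}\ :=\ \sum_{w\in\AA}\frac{\Pb(c(w))}{c(w)}\,\exp\Bigl(\frac{Y(w)^2}{2}\Bigr).
$$
For a constant boundary this is a multiple of the unweighted average over $\AA$, which is the form used by Chan and Walther~(2013).

\begin{Theorem} \label{thmalr}
Let $\AA$ be an approximating set for $(c,\del)$, and let $0<\eps<1/2$.
\begin{enumerate}
\item $\Pr_0(A_{cond}>\eps/8)\leq 8S/\eps$.
\item If $\alp_{\AA}\leq1/4$ and $(1-2\eps)\theta\geq c(w)+1+a$, then $\Pr_{\theta w}(A_{cond}\leq\eps/8)\leq 12\del+2\Pb(a)$.
\item If some tests have level and type II errors tending to $0$ at a boundary $c_n$, then for suitable $\del_n$ and $\eps_n$ the condensed ALR has the same property at $\theta\geq(1+o(1))c_n(w)$.
\end{enumerate}
\end{Theorem}

A least favorable prior would also give an optimal average. The point of Theorem~\ref{thmalr} is that the windows come from the greedy rule and the weights are explicit. Its guarantee is the optimal leading constant, which is weaker than the additive guarantee for the scan.

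\section{Modifications of the scan for general models and for localization} \label{general}

Now let the data have law $P_0$ under the null hypothesis, on any sample space. Let $P_1,P_2,\ldots$ be finitely or countably many alternatives, with likelihood ratios $L_j=dP_j/dP_0$. Write $\Ex_j$ for expectation under $P_j$. A {\sl scan} with critical values $t_j\in[0,\infty]$ declares a signal if $L_j>t_j$ for some $j$. This setting covers non-Gaussian and dependent errors. After conditioning on the total count, it also covers the Poisson and Bernoulli models of Kulldorff~(1997).

Choose target type II errors $b_j>0$, and let $U_1,U_2,\ldots$ be i.i.d.\ uniform on $(0,1)$. Let $K_0$ be the whole sample space and proceed for $j=1,2,\ldots$ as follows. If $P_j(K_{j-1})\leq b_j$, set $t_j:=\infty$. Otherwise let $T_j$ be the smallest solution of
\begin{equation} \label{Tj}
\Ex_0\bigl[\min(L_j,T_j)\,{\bf 1}(K_{j-1})\bigr]\ =\ b_j ,
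\end{equation}
and set $t_j:=U_jT_j$. In both cases put $K_j:=K_{j-1}\cap\{L_j\leq t_j\}$. A solution $T_j\in(0,\infty)$ exists because the left side of (\ref{Tj}) increases continuously from $0$ to $P_j(K_{j-1})$. The $U_j$ are drawn once, before the data are seen.

\begin{Theorem} \label{thmgen}
Let $0<\kappa<1$.
\begin{enumerate}
\item For every value of $(U_j)$ and every $j$, the type II error of the scan at $P_j$ is at most $b_j$.
\item If some test has level $\alp$ and type II error at most $\kappa b_j$ at $P_j$ for every $j$, then the level of the scan, averaged over $(U_j)$, is at most $\alp/(1-\kappa)$.
\item The factor $1/(1-\kappa)$ is sharp. For every $b\in(0,1)$ and every $C<1/(1-\kappa)$ there is a finite model in which the hypothesis of part~2 holds with $b_j=b$, but every scan with type II errors at most $b$ has level larger than $C\alp$.
\end{enumerate}
\end{Theorem}

\begin{Corollary} \label{two}
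Consider a family of alternatives that are absolutely continuous with respect to $P_0$, and suppose that the family is separable in total variation. For every test of level $\alp$ with positive type II errors, there is a scan with nonrandom critical values that has level at most $2\alp$ and, at every alternative, at most twice the type II error of that test.
\end{Corollary}

In the Gaussian model, the conditions $L_j\leq t_j$ that belong to one window combine into a single bound on $Y(w)$. So for every ALR there is a scan over the same class that matches it within a factor two, at all positions, scales and amplitudes at once.

We turn to localization, with finitely many alternatives $P_1,\ldots,P_m$. A {\sl procedure} reports an element of $\{0,1,\ldots,m\}$, where $0$ means that no signal is found. Its loss is a pseudometric $d$ on this set with values in $[0,1]$. For example, if $P_j$ has its signal on the set $I_j$, one may take $d(0,j)=1$ and $d(i,j)=\min(1,\#(I_i\triangle I_j)/r)$ for $i,j\geq1$ and a resolution $r>0$. The risk under $P_0$ is then the level.

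An {\sl ordered scan} is a finite list of pairs $(j,t)$, in which an index may occur more than once. It reports the index of the first pair with $L_j>t$, and it reports $0$ if there is none. Reporting the shortest significant interval, as in Baranowski, Chen and Fryzlewicz~(2019), is a rule of this kind.

\begin{Theorem} \label{thmloc}
For every possibly randomized procedure $\tilde J$ and every $\eta>0$, there is an ordered scan $\hat J$ with
$$
\Ex_0\,d(\hat J,0)\ \leq\ 2\,\Ex_0\,d(\tilde J,0),\qquad
\Ex_j\,d(\hat J,j)\ \leq\ 2\,\Ex_j\,d(\tilde J,j)+\eta\quad(j=1,\ldots,m).
$$
\end{Theorem}

Thus a suitably ordered scan detects and localizes at the minimax rate in every such model. Theorem~\ref{thmloc} is an existence result, and it makes no claim about the window that maximizes the likelihood.

\section{Symmetric classes and an example} \label{example}

If the class is symmetric, then no simulation is needed, and the windows can simply be drawn at random. The next result applies, for instance, to subsets, cliques or submatrices of a fixed size.

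\begin{Theorem} \label{thmrand}
Let $\WW$ be finite, let a group of orthogonal maps act transitively on $\WW$, and let $c\geq1$ be constant. Suppose that some test has level $\alp\leq1/4$ and type II error at most $\beta<1$ at every signal $cw$. Draw $W_1,\ldots,W_N$ independently and uniformly from $\WW$, where $S:=N\Pb(c)\leq1/4$. Then the test that rejects if $\max_jY(W_j)>c$ has level at most $S$ for every draw. Its type II error at each signal $\theta w$, averaged over the draws, is at most
$$
18\beta+\frac{3\alp}{S}+\Pb(\theta-c-1).
$$
\end{Theorem}

If $\alp$ and $\beta$ tend to $0$, one may take $N=\lceil\sqrt{\alp}/\Pb(c)\rceil$.

As an example, let $\WW$ consist of the windows ${\bf 1}_I/\sqrt{k}$ for all sets $I$ of $k=\lfloor n^{3/4}\rfloor$ design points. The statistic $n^{-1/2}\sum_iY_i$ has mean $\theta\sqrt{k/n}$ and variance $1$, so it detects the signal if $\theta/n^{1/8}\ra\infty$. By Theorems~\ref{main} and~\ref{thmrand}, so does a scan over a selected or a random subclass, with one common critical value. The scan over the whole class needs almost the square of this signal strength:

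\begin{Proposition} \label{full}
In this example, let $\theta=o(n^{1/4}/\sqrt{\log n})$. Then the power of any test based on $\max_{w\in\WW}Y(w)$ exceeds its level by at most $o(1)$.
\end{Proposition}

All windows here have the same size, so scale-dependent critical values cannot help. Condensing is therefore needed for power, and not only for speed. In the same way, Theorem~\ref{main} shows that a scan over a suitable subset of the lattice paths of Arias-Castro et al.~(2008) attains the minimax rate of that problem.

\section{Conclusion} \label{conclusion}

The known failures of the scan are failures of calibration. If the windows are thinned and the critical values may depend on the window, then the scan attains every attainable boundary for every class of signals in Gaussian noise. In a general model with a simple null hypothesis, averaging can gain at most a factor two in each of the two error probabilities. The calibration requires only the ability to evaluate likelihood ratios and to simulate.

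Two limitations remain. Our criterion for an attainable boundary is the output of an algorithm and not a closed formula. The algorithm also visits every window once, which is infeasible for exponentially large classes. Theorem~\ref{thmrand} avoids this for symmetric classes, but the number of retained windows can itself be exponential when the boundary grows like a power of $n$. It would be useful to know for which classes an approximating set is small and can be found quickly.

\section{Proofs} \label{proofs}

The Gaussian results rest on two lemmas. The first compares a signal with a false alarm, for tests that have a convex acceptance region.

\begin{Lemma} \label{convex}
Let $K$ be closed and convex with $\Pr_0(K)\geq3/4$. Let $w$ be a unit vector, $c\geq1$ and $Q:=\Pr_0(\,\cdot\,|\,Y(w)>c)$. Then
\begin{align}
Q(K)\ &\leq\ 6\,\Pr_{cw}(K), \label{L1}\\
\Pr_{\theta w}(K)\ &\leq\ 3\,Q(K)+\Pb(\theta-c-1)\qquad\mbox{for all }\theta. \label{L2}
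\end{align}
\end{Lemma}

{\bf Proof of Lemma~\ref{convex}:} Let $g(s):=\Pr(sw+Z-\langle w,Z\rangle w\in K)$. This is the conditional probability of $K$ given $Y(w)=s$, under $Q$ and under every $\Pr_{\theta w}$. Marginals of log-concave functions are log-concave (Pr\'{e}kopa~(1973)), so $g$ is log-concave. Since $\int_{-\infty}^0g\varphi\geq3/4-1/2$, there is $s_0\leq0$ with $g(s_0)\geq1/2$. Hence
\begin{equation} \label{mono}
g(s)\ \geq\ \min\bigl(g(s_0),g(t)\bigr)\ \geq\ g(t)/2\qquad\mbox{for }0\leq s\leq t.
\end{equation}
We have $\Pr_{cw}(0\leq Y(w)\leq c)\geq1/2-\Pb(1)>1/3$. So (\ref{mono}) gives $g(t)\leq6\Pr_{cw}(K)$ for every $t\geq c$. Averaging over the law of $Y(w)$ under $Q$ proves (\ref{L1}).

Next, $\varphi(x+1)=\varphi(x)e^{-x-1/2}$ implies $Q(Y(w)>c+1)\leq e^{-3/2}<1/3$. So (\ref{mono}) gives $g(t)\leq3Q(K)$ for every $t\geq c+1$. Now (\ref{L2}) follows from $\Pr_{\theta w}(Y(w)<c+1)=\Pb(\theta-c-1)$. \hfill$\Box$
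\bigskip

The second lemma is classical, see Dantzig and Wald~(1951) and Birnbaum~(1955). We include the proof for completeness.

\begin{Lemma} \label{NP}
Suppose that a test has level $\alp<1$ and type II error at most $\beta<1$ at finitely many nonzero signals $f_1,\ldots,f_m$. Then there is a closed convex set $C$ with $\Pr_0(C)\geq1-\alp$ and $\Pr_{f_j}(C)\leq\beta$ for all $j$.
\end{Lemma}

{\bf Proof of Lemma~\ref{NP}:} As $\psi$ ranges over all tests, the vectors $(\Ex_0\psi,\Ex_{f_1}\psi,\ldots,\Ex_{f_m}\psi)$ form a compact convex set. So some $\psi^*$ minimizes $\Ex_0\psi$ subject to $\Ex_{f_j}\psi\geq1-\beta$ for all $j$. We have $\beta>0$, because $\alp<1$ and the measures are equivalent. Thus $\psi\equiv1$ satisfies the constraints strictly, and there are Lagrange multipliers $\lambda_j\geq0$ such that $\psi^*$ minimizes $\Ex_0[\psi(1-\Lambda)]$ over all tests, where
$$
\Lambda(y)\ :=\ \sum_j\lambda_j\exp\bigl(\langle f_j,y\rangle-\|f_j\|^2/2\bigr).
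$$
The function $\Lambda$ is convex and real analytic, and it is either zero or unbounded. Hence $\Pr_0(\Lambda=1)=0$ and $\psi^*={\bf 1}(\Lambda>1)$ almost surely. Take $C:=\{\Lambda\leq1\}$. \hfill$\Box$
\bigskip

{\bf Proof of Theorem~\ref{main}:} Let $B_j:=\{Y(w_j)>c(w_j)\}$ and $D_j:=K_{j-1}\cap B_j$. The sets $D_j$ partition the rejection region $K_N^c$. By (\ref{sep}),
\begin{equation} \label{DB}
\del\,\Pr_0(B_j)\ \leq\ \Pr_0(D_j)\ \leq\ \Pr_0(B_j).
\end{equation}
Summing over $j$ proves part~1.

For part~2, apply Lemma~\ref{NP} to the signals $c(w_j)w_j$, $j\leq N$. The resulting set $C$ has $\Pr_0(C)\geq3/4$, so (\ref{L1}) gives $Q_{w_j}(C)\leq6\beta$. Together with (\ref{DB}) this yields
$$
\Pr_0(D_j\cap C)\ \leq\ \Pr_0(B_j\cap C)\ \leq\ 6\beta\,\Pr_0(B_j)\ \leq\ \frac{6\beta}{\del}\,\Pr_0(D_j).
$$
Summing over $j$, we obtain
$$
\alp_{\AA}\ \leq\ \Pr_0(C^c)+\Pr_0(K_N^c\cap C)\ \leq\ \alp+\frac{6\beta}{\del}\,\alp_{\AA}.
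$$

For part~3, the set $K_N$ is closed and convex with $\Pr_0(K_N)\geq3/4$. The claim follows from (\ref{L2}) and (\ref{cov}). \hfill$\Box$
\bigskip

{\bf Proof of Corollary~\ref{asymp}:} Part~2 of Theorem~\ref{main} bounds the level by $(1+o(1))\alp_n$, which is eventually below $1/4$. Part~3 then bounds the type II errors by $6\del_n+\Pb(a_n-1)$. This proves the first claim. Parts~1 and~2 of the theorem give
\begin{equation} \label{Sbound}
S_n\ \leq\ \frac{\alp_n}{\del-6\beta_n},
\end{equation}
so $S_n\ra0$ if $\alp_n\ra0$ and $\del$ is fixed. Conversely, if $S_n\ra0$ for every fixed $\del$, then a diagonal argument gives $\del_n\ra0$ along which $S_n\ra0$. Now apply parts~1 and~3 of the theorem. \hfill$\Box$
\bigskip

{\bf Proof of Theorem~\ref{thmalr}:} Let $G:=\{|Y(v)|\leq c(v)\mbox{ for all }v\in\AA\}$. Then $\Pr_0(G^c)\leq2S$, and
$$
\Ex_0\bigl[A_{cond}{\bf 1}(G)\bigr]\ \leq\ \sum_{v\in\AA}\frac{\Pb(c(v))}{c(v)}\cdot\frac{2c(v)}{\sqrt{2\pi}}\ =\ \sqrt{\frac{2}{\pi}}\ S .
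$$
Markov's inequality gives $\Pr_0(A_{cond}>\eps/8)\leq2S+7S/\eps\leq8S/\eps$, which is part~1.

For part~2 we show that $A_{cond}$ dominates the rejection probability of the scan on a noisier copy of the data. Let $\rho$ be uniform on $[1-2\eps,1-\eps]$ and let $Z'\sim N(0,I_n)$, independent of each other and of $Y$. Put $\sigma:=\sqrt{1-\rho^2}$ and $Y':=\rho Y+\sigma Z'$. Then $\sigma\in[\sigma_1,\sigma_2]$, where $\sigma_1^2=2\eps-\eps^2$ and $\sigma_2^2=4\eps-4\eps^2\leq2\sigma_1^2$.

Fix $v\in\AA$ and write $y=Y(v)$ and $c=c(v)$. The symmetry of the bivariate normal density gives
$$
\Pr\bigl(Y'(v)>c\,\big|\,Y,\rho\bigr)\ =\ \int_c^\infty\frac1\sigma\,\varphi\Bigl(\frac{x-\rho y}{\sigma}\Bigr)dx\ =\ \frac{1}{\varphi(y)}\int_c^\infty\varphi(x)\,\frac1\sigma\,\varphi\Bigl(\frac{y-\rho x}{\sigma}\Bigr)dx .
$$
For $x\geq c$,
$$
\frac1\eps\int_{1-2\eps}^{1-\eps}\frac1\sigma\,\varphi\Bigl(\frac{y-\rho x}{\sigma}\Bigr)d\rho\ \leq\ \frac{1}{\eps\sigma_1}\int_{-\infty}^\infty\varphi\Bigl(\frac{y-\rho x}{\sigma_2}\Bigr)d\rho\ =\ \frac{\sigma_2}{\eps\sigma_1x}\ \leq\ \frac{\sqrt2}{\eps c}.
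$$
Hence $\Pr(Y'(v)>c\,|\,Y)\leq(2\sqrt\pi/\eps)\,c^{-1}\Pb(c)e^{y^2/2}$. Summing over $v$ gives
$$
\Pr(Y'\notin K_N\,|\,Y)\ \leq\ 4A_{cond}/\eps .
$$
So $A_{cond}\leq\eps/8$ implies $\Pr(Y'\in K_N\,|\,Y)\geq1/2$, and therefore
$$
\Pr_{\theta w}(A_{cond}\leq\eps/8)\ \leq\ 2\,\Pr_{\theta w}(Y'\in K_N).
$$
Given $\rho$, the vector $Y'$ has law $\Pr_{\rho\theta w}$, and $\rho\theta\geq c(w)+1+a$. Part~3 of Theorem~\ref{main} bounds the right side by $12\del+2\Pb(a)$.

For part~3, let $\alp_n$ and $\beta_n$ be the errors of the given tests and take $\del_n:=\sqrt{\alp_n+\beta_n}$. Then $S_n\ra0$ by (\ref{Sbound}), and we take $\eps_n:=\sqrt{S_n}$. The Neyman--Pearson lemma for a single window shows that $\inf c_n\ra\infty$. Now apply parts~1 and~2 with $a:=\sqrt{\inf c_n}$. \hfill$\Box$
\bigskip

{\bf Proof of Theorem~\ref{thmgen}:} The acceptance region is $K:=\bigcap_jK_j$. If $t_j=\infty$, then $P_j(K)\leq P_j(K_{j-1})\leq b_j$. Otherwise $L_j\leq T_j$ on $K_j$, so by (\ref{Tj}),
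$$
P_j(K)\ \leq\ \Ex_0\bigl[L_j{\bf 1}(K_j)\bigr]\ \leq\ \Ex_0\bigl[\min(L_j,T_j){\bf 1}(K_{j-1})\bigr]\ =\ b_j .
$$
This is part~1.

For part~2, let $\psi$ be the given test and let $D_j:=K_{j-1}\setminus K_j$. Condition on $U_1,\ldots,U_{j-1}$, which determine $K_{j-1}$ and $T_j$. If $t_j=\infty$, then $D_j$ is empty. Otherwise we use
$$
\int_0^1{\bf 1}(L_j>uT_j)\,du\ =\ \frac{\min(L_j,T_j)}{T_j}.
$$
Writing ${\sf E}$ for the average over $U_j$, we obtain ${\sf E}\,P_0(D_j)=b_j/T_j$ from (\ref{Tj}), and
$$
{\sf E}\,\Ex_0\bigl[(1-\psi){\bf 1}(D_j)\bigr]\ \leq\ \frac{\Ex_0[(1-\psi)L_j]}{T_j}\ \leq\ \frac{\kappa b_j}{T_j}\ =\ \kappa\,{\sf E}\,P_0(D_j).
$$
Hence in both cases $(1-\kappa)\,{\sf E}\,P_0(D_j)\leq{\sf E}\,\Ex_0[\psi{\bf 1}(D_j)]$. Now average over all the $U_i$ and sum over $j$. Since the $D_j$ partition $K^c$, the average of $(1-\kappa)P_0(K^c)$ is at most $\Ex_0\psi\leq\alp$.

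For part~3, let $\beta:=\kappa b$ and $b<b'<1$. Take $p>0$ small, and let $R_0$, $R_j$ and $R_j'$, $j=1,\ldots,m$, be disjoint events with null probabilities $(1-b')p$, $(b'-\beta)p$ and $\beta p$, respectively. Let $P_j$ be $P_0$ conditioned on $E_j:=R_0\cup R_j\cup R_j'$. The test that rejects on $R_0\cup R_1\cup\cdots\cup R_m$ has type II errors $\beta$ and level
$$
\alp\ =\ (1-b')p+m(b'-\beta)p .
$$
Since $L_j={\bf 1}(E_j)/p$, the rejection region of a scan is a union of some of the $E_j$. If $E_j$ is left out, the type II error at $P_j$ is at least $b'>b$. So a scan with type II errors at most $b$ uses every $E_j$ and has level at least $mb'p$. The ratio $mb'p/\alp$ tends to $b/(b-\beta)=1/(1-\kappa)$ as $m\ra\infty$ and $b'\downarrow b$. \hfill$\Box$
\bigskip

{\bf Proof of Corollary~\ref{two}:} Apply Theorem~\ref{thmgen} to a countable dense subfamily, with $\kappa=1/2$ and with $b_j$ equal to twice the type II error of the given test. Some value of $(U_j)$ gives a level that is at most its average, hence at most $2\alp$. The type II errors of both tests are continuous in total variation, so the bound on the type II error extends to the whole family. \hfill$\Box$
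\bigskip

{\bf Proof of Theorem~\ref{thmloc}:} Any randomization in $\tilde J$ can be adjoined to the data without changing the $L_j$. Choose $h>0$ and an integer $q$ such that, for all $j$,
$$
\tilde L_j\ :=\ h\sum_{i=1}^q{\bf 1}(L_j>ih)\ \leq\ L_j\qquad\mbox{satisfies}\qquad\Ex_0(L_j-\tilde L_j)\ \leq\ \eta .
$$
There are finitely many lists of distinct pairs $(j,ih)$ with $j\leq m$ and $i\leq q$. Among them let $\hat J$ minimize $\Ex_0\,d(\hat J,\tilde J)$. Comparison with the empty list gives
\begin{equation} \label{loc0}
\Ex_0\,d(\hat J,\tilde J)\ \leq\ \Ex_0\,d(0,\tilde J).
\end{equation}
Next, put the pair $(j,ih)$ at the front of the list and delete any later occurrence of it. This changes the report to $j$ on $\{L_j>ih\}$ and leaves it unchanged elsewhere. By minimality,
$$
\Ex_0\bigl[d(\hat J,\tilde J){\bf 1}(L_j>ih)\bigr]\ \leq\ \Ex_0\bigl[d(j,\tilde J){\bf 1}(L_j>ih)\bigr].
$$
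Multiply by $h$, sum over $i$ and use $0\leq d\leq1$. This gives
\begin{equation} \label{locj}
\Ex_j\,d(\hat J,\tilde J)\ \leq\ \Ex_0\bigl[\tilde L_j\,d(\hat J,\tilde J)\bigr]+\eta\ \leq\ \Ex_0\bigl[\tilde L_j\,d(j,\tilde J)\bigr]+\eta\ \leq\ \Ex_j\,d(j,\tilde J)+\eta .
\end{equation}
The theorem follows from (\ref{loc0}), (\ref{locj}) and the triangle inequality. \hfill$\Box$
\bigskip

{\bf Proof of Theorem~\ref{thmrand}:} The level is at most $S$ by the Bonferroni inequality. Define $K_j$ from $W_1,\ldots,W_j$ as in Section~\ref{scan}, and write ${\sf E}$ for the average over the draws. The number $u_j:={\sf E}\,Q_w(K_j)$ is nonincreasing in $j$, and by transitivity it does not depend on $w$. Let $C$ be the set given by Lemma~\ref{NP} for the signals $cw$, $w\in\WW$. Then $Q_w(C)\leq6\beta$ for all $w$, by (\ref{L1}). Since $W_j$ is independent of $K_{j-1}$,
$$
{\sf E}\,\Pr_0\bigl((K_{j-1}\setminus K_j)\cap C^c\bigr)\ =\ \Pb(c)\,{\sf E}\,Q_{W_j}(K_{j-1}\cap C^c)\ \geq\ \Pb(c)\,(u_N-6\beta).
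$$
Summing over $j\leq N$ gives $\alp\geq S(u_N-6\beta)$, that is, $u_N\leq6\beta+\alp/S$. Every realization of $K_N$ has null probability at least $3/4$. Apply (\ref{L2}) to it and average over the draws. \hfill$\Box$
\bigskip

{\bf Proof of Proposition~\ref{full}:} The scan equals $k^{-1/2}$ times the sum of the $k$ largest observations, and its law is the same for all sets $I$. Define $u$ by $\Pb(u)=2k/n$, so that $u\ra\infty$ and $u^2\leq2\log n$. Put $X_i:=\max(Y_i,u)$. With probability tending to $1$, under the null hypothesis and under every alternative, at least $k$ observations exceed $u$. On this event the scan equals the same function of $X$. It therefore suffices to show that, for uniformly random $I$, the law of $X$ approaches its null law in total variation.

Let $\tau:=\theta/\sqrt k$, and note that $\tau u\ra0$. Let $\xi\sim N(0,1)$, let $\ell$ be the likelihood ratio of $\max(\tau+\xi,u)$ with respect to $\max(\xi,u)$, and let $\chi:=\Ex(\ell-1)^2$. On $\{\xi>u\}$ we have $\ell=\exp(\tau\xi-\tau^2/2)$. Given $\xi>u$, the excess $\xi-u$ is stochastically smaller than an exponential variable with mean $1/u$. Hence
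$$
V\ :=\ \Ex\bigl[(\ell-1)^2{\bf 1}(\xi>u)\bigr]\ =\ O\bigl(\Pb(u)\,\tau^2u^2\bigr).
$$
On $\{\xi\leq u\}$ the ratio $\ell$ is constant. Since $\Ex(\ell-1)=0$, the Cauchy--Schwarz inequality bounds the contribution of this event to $\chi$ by $V\Pb(u)/(1-\Pb(u))\leq V$. Thus $\chi=O(\theta^2n^{-1}\log n)$.

Let $I$ and $I'$ be independent uniform sets of size $k$. Any $i$ given points lie in $I'$ with probability at most $(k/n)^i$. So the likelihood ratio of the mixture has null second moment
$$
\Ex\,(1+\chi)^{\#(I\cap I')}\ \leq\ \sum_{i=0}^k\binom ki\Bigl(\frac{\chi k}{n}\Bigr)^i\ \leq\ \exp\Bigl(\frac{\chi k^2}{n}\Bigr)\ =\ \exp\Bigl(O\Bigl(\frac{\theta^2\log n}{\sqrt n}\Bigr)\Bigr)\ \ra\ 1 .
$$
Hence the total variation distance tends to $0$. \hfill$\Box$

\subsection*{References}

\begin{description}
\item[] Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.
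\item[] Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. {\sl Ann. Statist.} \textbf{38}, 3063--3092.
\item[] Arias-Castro, E., Cand\`{e}s, E.J. and Durand, A. (2011). Detection of an anomalous cluster in a network. {\sl Ann. Statist.} \textbf{39}, 278--304.
\item[] Arias-Castro, E., Cand\`{e}s, E.J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. {\sl Ann. Statist.} \textbf{36}, 1726--1757.
\item[] Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. {\sl J. R. Stat. Soc. B} \textbf{81}, 649--672.
\item[] Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. {\sl Ann. Math. Statist.} \textbf{26}, 21--36.
\item[] Chan, H.P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. {\sl Statist. Sinica} \textbf{23}, 409--428. arXiv:1107.4344.
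\item[] C\'{o}rdoba, A. and Fefferman, R. (1975). A geometric proof of the strong maximal theorem. {\sl Ann. of Math.} \textbf{102}, 95--100.
\item[] Dantzig, G.B. and Wald, A. (1951). On the fundamental lemma of Neyman and Pearson. {\sl Ann. Math. Statist.} \textbf{22}, 87--93.
\item[] Datta, P. and Sen, B. (2018). Optimal inference with a multidimensional multiscale statistic. arXiv:1806.02194.
\item[] De, A., Nadimpalli, S., O'Donnell, R. and Servedio, R.A. (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.
\item[] D\"{u}mbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. {\sl Ann. Statist.} \textbf{29}, 124--152.
\item[] Feder, M. and Merhav, N. (2002). Universal composite hypothesis testing: a competitive minimax approach. {\sl IEEE Trans. Inform. Th.} \textbf{48}, 1504--1517.
\item[] Feinstein, A. (1954). A new basic theorem of information theory. {\sl IRE Trans. Inform. Th.} \textbf{4}, 2--22.
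\item[] Kulldorff, M. (1997). A spatial scan statistic. {\sl Commun. Statist. Theory Meth.} \textbf{26}, 1481--1496.
\item[] Li, C.T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. {\sl IEEE Trans. Inform. Th.} \textbf{64}, 6967--6978.
\item[] Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb{R}^n$ with respect to a Gaussian measure. {\sl Lecture Notes in Math.} \textbf{1807}, 169--187.
\item[] Pitt, L. (1985). A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University.
\item[] Pr\'{e}kopa, A. (1973). On logarithmic concave measures and functions. {\sl Acta Sci. Math. (Szeged)} \textbf{34}, 335--343.
\item[] Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. {\sl Scand. J. Statist.} \textbf{40}, 752--769.
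\item[] Sharpnack, J. and Arias-Castro, E. (2016). Exact asymptotics for the scan statistic and fast alternatives. {\sl Electron. J. Statist.} \textbf{10}, 2641--2684.
\item[] Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. {\sl Ann. Statist.} \textbf{38}, 1010--1033.
\item[] Walther, G. and Perry, A. (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. {\sl J. R. Stat. Soc. B} \textbf{84}, 1608--1639.
\item[] Zeitouni, O., Ziv, J. and Merhav, N. (1992). When is the generalized likelihood ratio test optimal? {\sl IEEE Trans. Inform. Th.} \textbf{38}, 1597--1602.
\item[] Zheng, Z. and Wang, Y. (2027). Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
\end{description}

\end{document}
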